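# A Sharp Lower Bound on Entropy Risk for Families of Finite Volume, and the Necessity of Asymptotic Normality for Equality

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: Entropy Risk and Asymptotic Normality)

**Abstract**

For each real $d>0$, a volume $J$ is defined on families of probability densities by covering them with relative entropy balls. On smooth $d$-parameter families it is Jeffreys' integral. For every Borel family of finite positive volume, the minimax entropy risk of $n$ independent observations is at least $(d/2)\log(n/2\pi e)+\log J-o(1)$. Thus the value found by Clarke and Barron for smooth families is the least possible. If it is attained, then $d$ is an integer and, with probability tending to one under Jeffreys' prior, the family has a quadratic mean expansion with $d$ scores at scale $n^{-1/2}$ and the posterior is approximately normal. No parametrization or smoothness is assumed. The converse holds if small Hellinger balls of radius $r$ in the family have volume at least a constant times $r^d$. When $d$ is not an integer, the lower bound increases by a positive constant depending only on $d$.

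*AMS subject classifications.* Primary 62C10, 62C20; secondary 62B10, 62F15, 28A78.

*Key words and phrases.* Minimax risk, Kullback-Leibler information, Jeffreys' prior, local asymptotic normality, Bayesian central limit theorem, Hausdorff measure.

**1. Introduction.** Let $X^n=(X_1,\dots,X_n)$ be independent observations from an unknown density $p$ in a family $\mathcal P$, and let $D$ denote relative entropy. The minimax entropy risk is

$$R_n=\inf_f\sup_{p\in\mathcal P}D(p^n\|f),\tag{1.1}$$

where $f$ ranges over densities for $X^n$. If the unknown density is a random element $\Theta$ with prior $w$, the Bayes risk is Shannon's mutual information,

$$R_n(w)=I(\Theta;X^n).\tag{1.2}$$

For a smooth family indexed by a compact set $K\subset\mathbf R^d$, with Fisher information $I(\theta)$, Clarke and Barron (1990, 1994) obtained

$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_K\sqrt{\det I(\theta)}\,d\theta+o(1),\tag{1.3}$$

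$$R_n(w)=\frac d2\log\frac n{2\pi e}+h(w)+o(1).\tag{1.4}$$

Here $h(w)$ is the entropy of the prior relative to Jeffreys' measure $\sqrt{\det I(\theta)}\,d\theta$. The 1990 report also connects (1.4) with a central limit theorem for the posterior.

These results start from differentiability and deduce the risk. We show that the implication can be reversed. To do so we need a version of Jeffreys' measure that involves no derivatives. For real $d>0$ put

$$B(q,r)=\{p: D(p\|q)\le r^2/2\},\qquad \omega_d=\frac{\pi^{d/2}}{\Gamma(d/2+1)},$$

where the center $q$ is any density, and define

$$J(A)=\sup_{\tau>0}J_\tau(A),\qquad J_\tau(A)=\inf\Big\{\sum_i\omega_dr_i^d:\ A\subset\bigcup_iB(q_i,r_i),\ r_i\le\tau\Big\}.\tag{1.5}$$

A set lies in a ball of radius $r$ essentially when its minimax risk for one observation is at most $r^2/2$. So $J$ is built from the single-observation risks of small pieces of the family. On smooth families it is Jeffreys' measure (Proposition 6.1).

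For every Borel family with $0<J(\mathcal P)<\infty$ we prove

$$R_n\ge\frac d2\log\frac n{2\pi e}+\log J(\mathcal P)-o(1).\tag{1.6}$$

Our main result concerns equality. If (1.6) is an asymptotic equality, then $d$ is an integer. Moreover, under the prior $J/J(\mathcal P)$, with probability tending to one, most of the posterior mass lies on densities of the form

$$\sqrt p=\sqrt q\,\Big(1+\frac{z\cdot\psi}{2\sqrt n}\Big)+o(n^{-1/2})\quad\text{in }L_2.\tag{1.7}$$

Here $\psi$ is a vector of $d$ orthonormal scores satisfying a Lindeberg condition, and the posterior distribution of $z$ is approximately standard normal. The density $q$ and the scores may depend on the sample. Thus the local parameter, the Fisher information and local asymptotic normality are all consequences of the value of the minimax risk. Under a lower bound on the volume of Hellinger balls, this asymptotic normality is also sufficient for equality. Under an upper bound on the volume of the balls $B(q,r)$, the lower bound and the necessity statement hold for the Bayes risk of every prior of finite entropy.

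Earlier work proceeds from the structure of the family to its risk. Ibragimov and Hasminsky (1973) obtained (1.4) in one dimension, and Xie and Barron (1997) obtained (1.3) on the full multinomial simplex. Ghosal and Samanta (1997) expanded the Bayes risk in nonregular families. Priors for such families are studied by Berger, Bernardo and Sun (2009) and Shemyakin (2014). For general families, Haussler and Opper (1997) related the coefficient of $\log n$ to Hellinger dimension, and Yang and Barron (1999) obtained rates from covering numbers. Those general bounds do not determine the constant term. Le Cam (1970) deduced quadratic mean differentiability almost everywhere from a Lipschitz condition in a given Euclidean parameter. We know of no earlier result deducing local asymptotic normality from the entropy risk.

Several ideas in the proofs are borrowed. The lower bound uses maximum entropy, as does Theorem 2 of Clarke and Barron (1990). We apply it to a measure with a growth bound, as in Kawabata and Dembo (1994), and iterate it in the manner of Stam's (1959) proof of the entropy power inequality. The equality case is a statistical counterpart of the density theorems of Marstrand (1964), Mattila (1975) and Preiss (1987). The large-scale moment expansion in Lemma 4.4 follows an idea of Preiss (1987) and Kowalski and Preiss (1987). These geometric theorems cannot be applied directly, because relative entropy is not a metric and likelihood ratios might have Poisson rather than Gaussian limits. Excluding such limits is the central step.

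Section 2 states the conditions and four theorems, which are proved in Sections 3 through 5. Section 6 treats smooth families and a class of nonregular families.

**2. Formal Statements of Conditions and Main Results.** The sample space is standard Borel, with a $\sigma$-finite measure $\lambda$. The space of probability densities carries the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and we fix a jointly measurable version of $p(x)$. Capitals $P,Q$ denote the corresponding distributions. Since $H^2\le D$, the closed set $B(q,r)$ has Hellinger diameter at most $\sqrt2\,r$. Therefore $J$ is a metric outer measure, and hence a Borel measure. It gives no mass to points.

A prior is specified by a density $w$ with respect to a finite measure $\mu$ on densities. We always assume $\int w|\log w|\,d\mu<\infty$. The posterior density given $X^n$ is $w_n$. Expectations $E$ and probabilities $\Pr$ refer to the joint law of $\Theta,X_1,X_2,\dots$. Put

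$$h_n=-E\log w_n(\Theta),\qquad h(w)=h_0,\qquad c_t=(t/2\pi)^{d/2}.$$

Then $R_n(w)=h_0-h_n$.

**Condition 1:** *$\mu(B(q,r))\le\omega_dr^d$ for every density $q$ and every $r>0$.*

**Condition 2:** *$\mathcal P$ is a Borel set of densities with $0<J(\mathcal P)<\infty$.*

Under Condition 2, densities of priors are taken with respect to the restriction of $J$ to $\mathcal P$. Jeffreys' prior is $w^*=1/J(\mathcal P)$.

**Condition 3:** *There is a $C<\infty$ such that $J(\mathcal P\cap B(q,r))\le Cr^d$ for all $q$ and $r>0$.*

**Condition 4:** *There is a $c>0$ such that $J\{p'\in\mathcal P:H(p,p')\le r\}\ge cr^d$ for all $p\in\mathcal P$ and $0<r\le1$.*

We next define asymptotic normality without reference to a parameter.

**Definition:** Let $d$ be an integer. A probability density $v$ with respect to $\mu$ is *$(n,\varepsilon)$-normal* if there are

- a density $q$,
- a function $\psi$ into $\mathbf R^d$ with $\int\psi\,dQ=0$, $\int\psi\psi^T dQ=I_d$ and $|\psi|\le\varepsilon\sqrt n$,
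- a Borel set $\mathcal G$ of densities and a Borel map $z:\mathcal G\to\mathbf R^d$,

such that

$$\big\|2\sqrt n(\sqrt p-\sqrt q)-z(p)\cdot\psi\sqrt q\,\big\|_2\le\varepsilon\quad\text{for all }p\in\mathcal G,\tag{2.1}$$

$$\int\big|v-c_ne^{-|z|^2/2}\mathbf 1_{\mathcal G}\big|\,d\mu\le\varepsilon,\tag{2.2}$$

and the image of $v\mathbf 1_{\mathcal G}\,d\mu$ under $z$ is within $\varepsilon$ of $N(0,I_d)$ in the bounded Lipschitz distance.

The posterior is *asymptotically normal* if $d$ is an integer and, for every $\varepsilon>0$, $w_n$ is $(n,\varepsilon)$-normal outside an event whose probability tends to zero.

Expression (2.1) is differentiability in quadratic mean at scale $n^{-1/2}$. Section 5 shows that it yields the usual Gaussian expansion of the likelihood. The other two requirements say that the posterior is normal and that $n^{d/2}\mu$ is approximately Lebesgue measure in the coordinate $z$.

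The first two theorems hold for finite samples. Define $S_n\in(-n,\infty]$ by

$$h_n=\frac d2\log\frac{2\pi e}{n+S_n}.\tag{2.3}$$

**Theorem 1:** *Under Condition 1, the sequence $S_n$ is positive and nondecreasing. Consequently, for every $n$,*

$$R_n(w)\ge\frac d2\log\Big(1+\frac n{2\pi e}\,e^{2h(w)/d}\Big).$$

**Theorem 2:** *For each $d>0$ and $\varepsilon>0$ there is a $\delta\in(0,1)$, depending only on $d$ and $\varepsilon$, with the following property. Suppose that Condition 1 holds, that $n\ge1/\delta$, and that $S_N\le\delta n$ for $N=\lceil n/\delta\rceil$. Then $d$ is an integer, and $w_n$ is $(n,\varepsilon)$-normal outside an event of probability at most $\varepsilon$.*

**Theorem 3:** *There is a constant $G_d$, depending only on $d$, zero for integer $d$ and positive otherwise, for which the following hold.*

a) *Under Condition 2,*

$$\liminf_{n\to\infty}\Big[R_n-\frac d2\log\frac n{2\pi e}\Big]\ge\log J(\mathcal P)+G_d.$$

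*If the bracket converges to $\log J(\mathcal P)$, then the posterior of Jeffreys' prior is asymptotically normal.*

b) *Under Conditions 2 and 3, every prior $w$ of finite entropy satisfies*

$$\liminf_{n\to\infty}\Big[R_n(w)-\frac d2\log\frac n{2\pi e}\Big]\ge h(w)+G_d.$$

*If the bracket converges to $h(w)$, then the posterior of $w$ is asymptotically normal.*

**Theorem 4:** *Under Conditions 2 and 4, the expansion*

$$R_n=\frac d2\log\frac n{2\pi e}+\log J(\mathcal P)+o(1)\tag{2.4}$$

*holds if and only if the posterior of Jeffreys' prior is asymptotically normal.*

**Remark 1:** The regularity obtained holds in probability, and $q$ and $\psi$ may change with $n$. We do not assert differentiability at any individual density. Theorem 4 shows that, under Condition 4, regularity in probability is exactly what (2.4) expresses.

**Remark 2:** The constant $\delta$, and hence $G_d$, comes from a compactness argument and is not explicit.

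**3. Proof of Theorem 1.** For $t>0$ and a density $q$ let

$$g_{t,q}(p)=c_te^{-tD(p\|q)},\qquad Z_t(q)=\int g_{t,q}\,d\mu.$$

Integration by parts gives

$$1-Z_t(q)=tc_t\int_0^\infty\big[\omega_d(2u)^{d/2}-\mu\{p:D(p\|q)\le u\}\big]e^{-tu}\,du.\tag{3.1}$$

By Condition 1 the bracket is nonnegative, so $Z_t(q)\le1$.

Let $q_m=\int p\,w_m(p)\,\mu(dp)$ be the predictive density, and let $\rho_m=ED(\Theta\|q_m)$. Bayes' rule reads $w_{m+1}(p)=w_m(p)p(X_{m+1})/q_m(X_{m+1})$, so

$$h_{m+1}=h_m-\rho_m.\tag{3.2}$$

If $h_{m+1}=-\infty$, then $S_{m+1}=\infty\ge S_m$. Otherwise, since $Z_t(q_m)\le1$,

$$0\le E\int w_m\log\frac{w_m}{g_{t,q_m}}\,d\mu=-h_m+t\rho_m-\log c_t\tag{3.3}$$

for all $t>0$. This forces $\rho_m>0$. Taking $t=d/(2\rho_m)$ and using (2.3) gives $2\rho_m/d\ge1/(m+S_m)$. By (3.2),

$$m+1+S_{m+1}=(m+S_m)e^{2\rho_m/d}\ge m+S_m+1.$$

Thus $S_m$ is nondecreasing, and $S_0=2\pi e\,e^{-2h(w)/d}>0$. The bound on the risk follows from $R_n(w)=(d/2)\log\{(n+S_n)/S_0\}$. □

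**4. Proof of Theorem 2.** If the theorem failed for some $d$ and $\varepsilon$, there would be a sequence of counterexamples with $\delta\to0$, and hence with $n\to\infty$. We show that along any sequence satisfying the hypotheses with $\delta\to0$, the number $d$ is an integer and $w_n$ is $(n,\varepsilon)$-normal with probability tending to one. All objects may depend on the term of the sequence, and limits are taken along it.

We use the functions

$$\kappa(u)=u\log u-u+1,\qquad \vartheta(t)=\begin{cases}t^2,&|t|\le1,\\2|t|-1,&|t|>1.\end{cases}$$

The function $\vartheta$ is convex. It satisfies $\vartheta(\alpha t)\le\max(\alpha,\alpha^2)\vartheta(t)$ for $\alpha\ge0$, and $\vartheta(u-1)\le3\kappa(u)$ for $u\ge0$. For $P\ll Q$ we have $D(p\|q)=\int\kappa(p/q)\,dQ$.

If $\bar q$ is the mean of a probability $\gamma$ on densities, then

$$\int q\,\kappa(p/q)\,\gamma(dp)=\int\bar q\,\kappa(p/\bar q)\,\gamma(dp)+q\,\kappa(\bar q/q)\tag{4.1}$$

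at each point $x$ where $q>0$. In particular, $\int D(p\|q)\,d\gamma=\int D(p\|\bar q)\,d\gamma+D(\bar q\|q)$. Finally, $Z_{t/2}(q)\le1$ gives the tail bound

$$\int_{\{tD(p\|q)>R\}}\big(1+tD(p\|q)\big)g_{t,q}\,d\mu\le2^{d/2+2}e^{-R/4}.\tag{4.2}$$

The first lemma identifies the posterior. Write $g_m=g_{m,q_m}$, and let $\|\cdot\|_1$ be the norm of $L_1(\mu)$.

**Lemma 4.1:** *Uniformly for $m/n$ and $t/n$ in compact subsets of $(0,\infty)$,*

$$m\rho_m\to\frac d2,\qquad E[1-Z_t(q_m)]\to0,\qquad E\int\big(1+mD(p\|q_m)\big)|w_m-g_m|\,d\mu\to0.$$

**Proof:** By Theorem 1, $0<S_m\le\delta n$ for $m\le n/\delta$. Hence $h_m=(d/2)\log(2\pi e/m)+o(1)$ uniformly. The Bayes risks $\rho_m$ are nonincreasing, so

$$(h_m-h_{m+k})/k\le\rho_m\le(h_{m-k}-h_m)/k.$$

Taking $k$ to be a small multiple of $m$ proves the first claim.

The right side of (3.3), with $t=m$, now tends to zero. Pinsker's inequality remains valid when the second measure has mass at most one. Therefore $E\|w_m-g_m\|_1\to0$, and $E[1-Z_m(q_m)]\to0$.

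For other $t$, split (3.1) at $u=R/n$. On $[0,R/n]$ the integrands for $t$ and $m$ are nonnegative and comparable. The remaining integral is uniformly small for large $R$. This proves the second claim.

Write $u=mD(p\|q_m)$. The convex function $s\mapsto c_m\int e^{-su}d\mu=s^{-d/2}Z_{sm}(q_m)$ converges to $s^{-d/2}$ in probability. Its derivative at $s=1$ therefore converges, so $\int ug_m\,d\mu\to d/2$. By (4.2) this also holds in mean. Now

$$\int u|w_m-g_m|\,d\mu=\int u(w_m-g_m)\,d\mu+2\int u(g_m-w_m)_+\,d\mu.$$

The mean of the first term tends to zero. The last integral is at most $R\|w_m-g_m\|_1$ plus the bound in (4.2). □

Next we show that a single observation seldom moves the posterior. Two facts are involved. The integral of the squared posterior density, suitably truncated, is nearly deterministic. Also, by Condition 1, squaring the posterior density hardly changes its mean. Put

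$$T_m(x)=\int\Big|\frac{p(x)}{q_m(x)}-1\Big|\,w_m(p)\,\mu(dp).$$

**Lemma 4.2:** *There are integers $m\ge n$ with $m/n\to1$, and numbers $\varepsilon_n\to0$, such that $nQ_m\{T_m>\varepsilon_n\}\to0$ in probability.*

**Proof:** Consider $n\le m\le2n$. Let $\Lambda=2^{d/2+1}$, so that $g_m/c_n\le\Lambda/2$. Define

$$\varphi(v)=\int_0^v\min(u,\Lambda)\,du,\qquad\Phi_m=c_n\int\varphi(w_m/c_n)\,d\mu.$$

Replacing $w_m$ by $g_m$ changes $\Phi_m$ by at most $\Lambda\|w_m-g_m\|_1$ and gives the value $\frac12(m/2n)^{d/2}Z_{2m}(q_m)$. Thus, uniformly in $m$,

$$E|\Phi_m-f(m/n)|\to0,\qquad f(t)=\tfrac12(t/2)^{d/2}.\tag{4.3}$$

Write $v=w_m/c_n$ and $L=p(x)/q_m(x)$. Then

$$\Phi_{m+1}-\Phi_m=\xi_m(X_{m+1})+Y_m(X_{m+1}),$$

where

$$\xi_m=\int\varphi'(v)(L-1)w_m\,d\mu,\qquad Y_m=c_n\int\big[\varphi(vL)-\varphi(v)-\varphi'(v)v(L-1)\big]d\mu\ge0.$$

Given $X^m$, the next observation has law $Q_m$. So the $\xi_m(X_{m+1})$ are martingale differences, and $|\xi_m|\le2\Lambda$.

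We claim that $nE\,\xi_m(X_{m+1})^2\to0$ uniformly. Put $Z=Z_{2m}(q_m)$. When $Z>0$, let $\bar q$ be the mean of the probability $Z^{-1}g_{2m,q_m}\,d\mu$. Jensen's inequality and (4.1) give

$$1\ge Z_{2m}(\bar q)\ge Z\exp\{2mD(\bar q\|q_m)\}.$$

Hence $2mZ\,D(\bar q\|q_m)\le-Z\log Z\le1-Z$.

Let $\xi_m^\circ$ be obtained from $\xi_m$ by replacing $w_m$ with $g_m$, also in $v$. It equals $(m/2n)^{d/2}Z(\bar q/q_m-1)$, or zero if $Z=0$. Therefore

$$\int\vartheta(\xi_m^\circ)\,dQ_m\le\frac{3(1-Z)}{2m}.$$

The map $y\mapsto y\varphi'(y/c_n)$ has Lipschitz constant $2\Lambda$. So $\xi_m-\xi^\circ_m$ is the integral of $L-1$ against a signed measure dominated by $2\Lambda|w_m-g_m|\,d\mu$. By Jensen's inequality,

$$\int\vartheta(\xi_m-\xi_m^\circ)\,dQ_m\le C_d\int D(p\|q_m)\,|w_m-g_m|\,d\mu.$$

Since $\xi_m^2\le2\Lambda\vartheta(\xi_m)\le4\Lambda[\vartheta(\xi_m^\circ)+\vartheta(\xi_m-\xi_m^\circ)]$, the claim follows from Lemma 4.1.

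Sums of the martingale differences thus tend to zero in mean square. By (4.3), for $1\le t<t'\le2$,

$$\sum_{tn\le m<t'n}Y_m(X_{m+1})\to f(t')-f(t)\quad\text{in mean}.$$

Fix $b>0$, and divide $[1,2]$ into finitely many intervals on which $f$ increases by less than $b/2$. Within one interval, the number of $m$ with $Y_m\ge b$ is at most $(2/b)(\sum Y_m-b/2)_+$. The mean of this bound tends to zero. Hence

$$\sum_{n\le m<2n}E\,Q_m\{Y_m\ge b\}\to0.\tag{4.4}$$

It remains to compare $T_m$ with $Y_m$. We have

$$T_m=2\int(1-L)_+w_m\,d\mu,\qquad Y_m\ge\frac12\int_{\{v\le\Lambda\}}v(1-L)_+^2w_m\,d\mu.$$

The posterior mass of $\{v>\Lambda\}$ is at most $2\|w_m-g_m\|_1$. For $\beta>0$, that of $\{v<\beta\}$ is at most

$$\|w_m-g_m\|_1+\int\sqrt{\beta c_ng_m}\,d\mu\le\|w_m-g_m\|_1+2^{d/2}\sqrt\beta.$$

Consequently

$$T_m/2\le3\|w_m-g_m\|_1+2^{d/2}\sqrt\beta+\sqrt{2Y_m/\beta}.$$

Given $\eta>0$, there is therefore a $b>0$ such that $T_m>\eta$ and $\|w_m-g_m\|_1\le b$ together imply $Y_m\ge b$. By (4.4) and Lemma 4.1,

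$$\frac1n\sum_{n\le m<2n}E\min\big(1,nQ_m\{T_m>\eta\}\big)\to0.$$

Let $\eta=\varepsilon_n$ decrease slowly enough that this average is at most some $a_n\to0$, with $a_n>0$. One of its first $\lceil n\sqrt{a_n}\rceil$ terms is at most $\sqrt{a_n}$. □

From now on $m$ is as in Lemma 4.2, and $q=q_m$. The lemma still allows an observation to have a large effect on a very small part of the posterior. We exclude this by looking at later sample sizes. Define

$$\ell_\tau(p)=n\int_{\{|p/q-1|>\tau\}}\kappa(p/q)\,dQ,$$

with $\ell_\tau(p)=\infty$ unless $P\ll Q$.

**Lemma 4.3:** *For every $\tau>0$, $\ell_\tau(\Theta)\to0$ in probability.*

**Proof:** Fix an integer $K\ge2$ and a constant $C>1$. Let $\tilde w=\min(w_{Km},Cw_m)$, with total mass $b$.

The variable $\log\{w_{Km}(\Theta)/w_m(\Theta)\}$ has mean $h_m-h_{Km}\to(d/2)\log K$. Its negative part has mean at most one, because the reciprocal ratio does. Hence

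$$\limsup E(1-b)\le\frac{1+(d/2)\log K}{\log C}.$$

On the event $b\ge1/2$, put $\tilde q=b^{-1}\int p\,\tilde w\,d\mu$. Then $\tilde q\le2Cq$, and $|\tilde q/q-1|\le2C\varepsilon_n$ on $U=\{T_m\le\varepsilon_n\}$.

For large $n$, at points of $U$ where $|p/q-1|>\tau$, we have $q\kappa(p/q)\le2\tilde q\kappa(p/\tilde q)$. Indeed, $q\kappa(p/q)$ and $\tilde q\kappa(p/\tilde q)$ differ by $o(1)(p+q)$, while the former is at least $p+q$ times a positive constant depending on $\tau$. Off $U$ we apply (4.1). Together these give

$$\int\ell_\tau\,\tilde w\,d\mu\le2n\int D(p\|\tilde q)\,\tilde w\,d\mu+\max\{1,\kappa(2C)\}\,nQ(U^c).$$

The last term tends to zero in probability. Since the mean minimizes average divergence, the integral on the right is at most $\int D(p\|q_{Km})w_{Km}\,d\mu$, whose expectation is $\rho_{Km}$. Conditioning on $X^{Km}$ and using Markov's inequality, we obtain

$$\limsup\Pr\{\ell_\tau(\Theta)>\eta\}\le3\limsup E(1-b)+\frac d{K\eta}.$$

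Let $C\to\infty$ and then $K\to\infty$. □

The last lemma is deterministic.

**Lemma 4.4:** *Consider a sequence of finite measures $\nu$ with bounded supports in separable Hilbert spaces, each carried by a closed convex symmetric set $\mathcal A$. Put*

$$F_s(a)=(s/2\pi)^{d/2}\int e^{-s\|z-a\|^2/2}\,\nu(dz),$$

*and let $\gamma_s$ be the probability proportional to $e^{-s\|z\|^2/2}\nu(dz)$. Suppose that for every rational $s>0$:*

(i) *$F_s(0)\to1$;*

(ii) *$\limsup F_s(a)\le1$ for every bounded sequence $a$ lying in a fixed multiple of $\mathcal A$;*

(iii) *$\gamma_1\{a:F_s(a)<1-\eta\}\to0$ for every $\eta>0$.*

*Then $d$ is an integer. Eventually there are orthonormal $e_1,\dots,e_d\in2\mathcal A$ such that, under $\gamma_1$, the vector $\zeta=(\langle z,e_i\rangle)_{i\le d}$ converges in law to $N(0,I_d)$ and $\|z-\sum\zeta_ie_i\|\to0$ in mean square.*

**Proof:** Let $y=\sqrt s\,z$ with $z\sim\gamma_s$. By (i), $Ee^{t\|y\|^2/2}\to(1-t)^{-d/2}$ for rational $t<1$. Thus $\|y\|^2$ converges in law to $\chi^2_d$, together with these exponential moments.

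Let $b_s$ be the mean of $y$ and $C_s$ its second moment operator, so that $\operatorname{tr}C_s\to d$. The moment generating function of $y$ is

$$M_s(b)=e^{\|b\|^2/2}F_s(b/\sqrt s)/F_s(0).$$

For each $s$, eventually,

$$\big|M_s(b)-1-\langle b_s,b\rangle-\tfrac12\langle b,C_sb\rangle\big|\le C\|b\|^3\quad\text{for }\|b\|\le1,\tag{4.5}$$

where $C\ge1$ depends only on $d$.

We have $b_s\in\sqrt s\,\mathcal A$ and $M_s(b_s)\ge e^{\|b_s\|^2}$, so (ii) gives $b_s\to0$. A unit eigenvector $e$ of $C_s$ with eigenvalue $\beta>0$ satisfies

$$e=\beta^{-1}E[\langle y,e\rangle y]\in\sqrt{s/\beta}\,\mathcal A.\tag{4.6}$$

When $\beta\ge1$, apply (ii) and (4.5) to $b=te$, and then let $t\to0$. It follows that all eigenvalues of $C_s$ are at most $1+o(1)$.

Now apply (iii) and (4.5) to $b=\sqrt s\,a$. Outside a set of $\gamma_1$-measure tending to zero,

$$\|a\|^2-\langle a,C_sa\rangle\le2C\sqrt s\,\|a\|^3+o(1).\tag{4.7}$$

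For $\|a\|>s^{-1/2}$ this inequality is trivial.

Let $k=\lfloor d\rfloor$, and fix $\eta_0>0$ with $(k+1)(1-\eta_0)>d$. The spectral projection $\Pi_s$ of $C_s$ onto eigenvalues above $1-\eta_0$ eventually has rank at most $k$. The left side of (4.7) is at least $\eta_0\|a-\Pi_sa\|^2-o(1)\|a\|^2$. Integrating, and using uniform integrability on the exceptional set, gives

$$\int\|a-\Pi_sa\|^2\,\gamma_1(da)\le C'\sqrt s+o(1),$$

where $C'$ depends only on $d$.

Since $s$ can be arbitrarily small, the sum of the $k$ largest eigenvalues of $C_1$ tends to $d$. Each is at most $1+o(1)$. Hence $k=d$, these eigenvalues tend to one, and the sum of the others tends to zero. Take the $e_i$ to be the corresponding eigenvectors. By (4.6) they eventually lie in $2\mathcal A$.

By (ii), any limit law of $\zeta$ satisfies $Ee^{b\cdot\zeta}\le e^{|b|^2/2}$ on $\mathbf R^d$. Under this law $|\zeta|^2$ is $\chi_d^2$. Averaged over $b\sim N(0,I_d/2)$, both sides of the inequality equal $2^{d/2}$. So equality holds for every $b$, and the limit is standard normal. □

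**Proof of Theorem 2:** By Lemma 4.3, choose $\tau\to0$ so slowly that $\Pr\{\ell_\tau(\Theta)>\tau^3\}\to0$. The set

$$\mathcal G_0=\{p:\ nD(p\|q)\le\tau^{-1/4},\ \ell_\tau(p)\le\tau^3\}$$

depends only on $X^m$, and $\Pr\{\Theta\in\mathcal G_0\}\to1$. For $p\in\mathcal G_0$ put

$$A_p=\{|p/q-1|\le\tau\},\qquad z_p=\sqrt n\,(p/q-1)\mathbf 1_{A_p}\in L_2(Q).$$

The bound $\vartheta(u-1)\le3\kappa(u)$ and Taylor expansion give, uniformly on $\mathcal G_0$,

$$nQ(A_p^c)\le3\tau,\qquad n\int_{A_p^c}|p-q|\,d\lambda\le3\tau^2,\qquad\|z_p\|^2\le3\tau^{-1/4},\tag{4.8}$$

$$nD(p\|q)=\tfrac12\|z_p\|^2+o(1),\qquad\big\|2\sqrt n(\sqrt p-\sqrt q)-z_p\sqrt q\,\big\|_2=o(1).\tag{4.9}$$

Let $\nu$ be the image of $n^{d/2}\mu|_{\mathcal G_0}$ under $p\mapsto z_p$. By (4.8) it is eventually carried by

$$\mathcal A=\Big\{a\in L_2(Q):\ |a|\le\tau\sqrt n,\ \Big|\int a\,dQ\Big|\le\tau\Big\}.$$

We verify the three hypotheses of Lemma 4.4.

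*Hypothesis (i).* For a fixed integer $K\ge1$, the posterior mass of $\mathcal G_0^c$ at time $Km$ has mean $\Pr\{\Theta\notin\mathcal G_0\}\to0$. By Lemma 4.1, the integral of $g_{Km}$ over $\mathcal G_0^c$ also tends to zero in mean. On $\{nD(p\|q_{Km})\le R\}$ the ratio $g_{sn,q_{Km}}/g_{Km}$ is bounded, and (4.2) controls the complement. Since $Z_{sn}(q_{Km})\to1$, we obtain

$$\int_{\mathcal G_0}g_{sn,q_{Km}}\,d\mu\to1\quad\text{in probability}.\tag{4.10}$$

The case $K=1$, with (4.9), gives (i) in probability.

We also have $E\|w_m-w_n\|_1\le\sqrt{2(h_n-h_m)}\to0$. Since $m/n\to1$, (4.2) gives $\|g_{m,q}-g_{n,q}\|_1\to0$. Thus

$$\big\|w_j-c_ne^{-\|z_p\|^2/2}\mathbf 1_{\mathcal G_0}\big\|_1\to0\quad\text{in probability, for }j=n\text{ and }j=m.\tag{4.11}$$

*Hypothesis (ii).* Let $a$ be as in that hypothesis, and let $q^a$ be the density proportional to $qe^{a/\sqrt n}$. Since $a/\sqrt n\to0$ uniformly, (4.8) and (4.9) give

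$$nD(p\|q^a)\le nD(p\|q)-\sqrt n\int(p-q)a\,d\lambda+\tfrac12\|a\|^2+o(1)=\tfrac12\|z_p-a\|^2+o(1),$$

uniformly on $\mathcal G_0$. Hence $F_s(a)\le e^{o(1)}Z_{sn}(q^a)\le1+o(1)$. This holds for every sample.

*Hypothesis (iii).* Fix $K$, and put $q'=q_{Km}$ and $V=nD(q'\|q)$. By (4.1), $EV\le n\rho_m=O(1)$. Let

$$A'=\{|q'/q-1|\le\sqrt\tau\},\qquad a=\sqrt n\,(q'/q-1)\mathbf 1_{A'}.$$

Then $\|a\|^2\le3V$ and $nQ(A'^c)\le3V/\tau$. For $p\in\mathcal G_0$ it follows that

$$\int_{A'^c}z_p^2\,dQ\le3V\tau,\qquad\int_{A_p^c}a^2\,dQ\le3\tau^2.$$

On $A_p\cap A'$ we have $nq'\kappa(p/q')\ge\frac12(1-O(\sqrt\tau))(z_p-a)^2q$. With (4.8), these bounds yield

$$nD(p\|q')\ge\tfrac12\|z_p-a\|^2-o_P(1)\quad\text{uniformly on }\mathcal G_0.\tag{4.12}$$

By (4.10), $F_s(a)\ge1-o_P(1)$.

Taking $p=\Theta$ in (4.12) gives $\|z_\Theta-a\|^2\le2nD(\Theta\|q')+o_P(1)$. The first term on the right has mean tending to $d/K$. Also, $\|z_\Theta\|$ is bounded in probability. On a ball of radius $R$, the gradient of $F_s$ is bounded by $C(s,R)F_{s/8}(0)$, which is bounded by (ii). Letting $K\to\infty$, we conclude that

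$$\Pr\{\Theta\in\mathcal G_0,\ F_s(z_\Theta)<1-\eta\}\to0.$$

Conditioning on $X^m$ and using (4.11) gives (iii) in probability.

*Conclusion.* By diagonalization there are events of probability tending to one such that (i), (iii) and (4.11) hold along every sequence of samples chosen from them. Apply Lemma 4.4 to any such sequence. It shows that $d$ is an integer, and provides $e_i$ with $\sup|e_i|=o(\sqrt n)$ and $\int e_i\,dQ\to0$.

Center and orthonormalize the $e_i$ to obtain $\psi$. This changes them by $o(1)$ in $L_2(Q)$. Put $z(p)=(\langle z_p,e_i\rangle)_{i\le d}$. There is a subset $\mathcal G\subset\mathcal G_0$, with posterior mass tending to one, on which both $\|z_p-z(p)\cdot\psi\|$ and $\|z_p\|^2-|z(p)|^2$ tend to zero uniformly. Then (4.9) gives (2.1), and (4.11) gives (2.2). The limit law of $z$ is given by Lemma 4.4. Since the choice of samples was arbitrary, $w_n$ is eventually $(n,\varepsilon)$-normal throughout these events. □

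**5. Proofs of Theorems 3 and 4.** We first cut the family into pieces that nearly satisfy Condition 1. The corresponding decomposition for Hausdorff measure is known; see Delaware (2003).

**Lemma 5.1:** *Assume Condition 2 and let $0<\eta<1$. There is a finite Borel partition $E_0,\dots,E_k$ of $\mathcal P$ such that $J(E_0)\le\eta J(\mathcal P)$ and each measure $(1+\eta)^{-1}J|_{E_j}$, $j\ge1$, satisfies Condition 1.*

**Proof:** Choose $\tau$ with $J(\mathcal P)-J_\tau(\mathcal P)\le\eta^2J(\mathcal P)/(1+\eta)$. Call a Borel subset of $\mathcal P$ heavy if it lies in some $B(q,r)$ with $r\le\tau$ and has volume greater than $(1+\eta)\omega_dr^d$. A maximal disjoint collection of heavy sets is countable. Let $E_0$ be its union. Then

$$J_\tau(\mathcal P)\le\frac{J(E_0)}{1+\eta}+J(\mathcal P\setminus E_0),$$

which gives $J(E_0)\le\eta J(\mathcal P)$.

The complement of $E_0$ contains no heavy set, so it satisfies the required bound for $r\le\tau$. Since $J$ is nonatomic on $\mathcal P$, we can split the complement into finitely many sets of volume at most $\omega_d\tau^d$. On these the bound holds for all $r$. □

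**Proof of Theorem 3:** Take the partition of Lemma 5.1. For part a), let $w$ be uniform with respect to $J$ on $\mathcal P\setminus E_0$. Then $R_n\ge R_n(w)$ and $h(w)\ge\log\{(1-\eta)J(\mathcal P)\}$. For part b), let $w$ be the given prior.

Let $\alpha_j$ be the prior mass of $E_j$, and discard pieces of mass zero. Put $A_j=1+\eta$ for $j\ge1$. In part b), put $A_0=\max(1,C/\omega_d)$. Each $\mu_j=A_j^{-1}J|_{E_j}$ satisfies Condition 1. Let $S_{n,j}$ be defined by (2.3) for $\mu_j$ and the prior conditioned on $E_j$.

The density $\Theta$ is almost surely a function of the infinite sample. By martingale convergence, the posterior probability of the piece containing $\Theta$ tends to one. So the information in $X^n$ about the index of that piece tends to $-\sum\alpha_j\log\alpha_j$. The chain rule now gives

$$R_n(w)=\frac d2\log\frac n{2\pi e}+h(w)-\sum_j\alpha_j\log A_j+\frac d2\sum_j\alpha_j\log\Big(1+\frac{S_{n,j}}n\Big)-o(1).\tag{5.1}$$

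The sum $\sum\alpha_j\log A_j$ tends to zero with $\eta$. Since $S_{n,j}>0$, the lower bounds follow with $G_d=0$.

Suppose that $d$ is not an integer. Take $\delta$ from Theorem 2 with $\varepsilon=1$. For $N\ge2/\delta^2$, apply that theorem with $n=\lfloor\delta N\rfloor$. With the monotonicity in Theorem 1, it gives $S_{N,j}>\delta^2N/2$. So we may take $G_d=(d/2)\log(1+\delta^2/2)$.

Now suppose that equality holds in the limit, so that $d$ is an integer. Given $\varepsilon\in(0,1)$, take $\delta$ from Theorem 2 and put $N=\lceil n/\delta\rceil$. A piece with $S_{N,j}>\delta n$ contributes at least $(d/2)\alpha_j\log(1+\delta^2/2)$ to (5.1) at sample size $N$. If $\eta\le\varepsilon$ is small enough, such pieces therefore have total mass at most $\varepsilon$ for all large $n$. We may also assume that $E_0$ has mass at most $\varepsilon$ under the prior named in the theorem. That prior has the same conditional distributions on $E_1,\dots,E_k$ as $w$.

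Given that $\Theta$ lies in one of the remaining pieces, Theorem 2 shows that the posterior conditioned on that piece is $(n,\varepsilon)$-normal relative to $\mu_j$, with probability at least $1-\varepsilon$. Replacing $\mu_j$ by $J$ adds at most $2\eta$ to the error. Removing the conditioning adds $o_P(1)$. Hence the full posterior is $(n,4\varepsilon)$-normal with probability at least $1-3\varepsilon-o(1)$. □

For the converse we need uniform integrability of the log likelihood ratio. We obtain it from the prior mass of Hellinger balls, in the spirit of Le Cam (1973) and Birgé (2015).

**Lemma 5.2:** *Let $f$ be the mixture density of $X^n$ under some prior, and let $a>0$ and $0<\sigma\le1$. Suppose that the prior gives mass at least $ar^d$ to the Hellinger ball of radius $r$ about $p$, for all $r\le\sigma/\sqrt n$. Then, for $0<t\le1$,*

$$P^n\Big\{\frac{p^n}f>\frac{4n^{d/2}}{a\sigma^dt^d}\Big\}\le4t^2.$$

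*In particular, $D(p^n\|f)\le\log\{n^{d/2}/(a\sigma^d)\}+C_d$.*

**Proof:** Let $f_r$ be the mixture under the prior conditioned on the ball of radius $r=\sigma t/\sqrt n$. Then $f\ge ar^df_r$. By convexity, $H^2(p^n,f_r)\le nr^2\le t^2$. Where $f_r<p^n/4$, we have $p^n\le4(\sqrt{p^n}-\sqrt{f_r})^2$. This gives the probability bound, and integrating it gives the last statement. □

**Proof of Theorem 4:** By Theorem 3, it suffices to deduce the upper bound in (2.4) from asymptotic normality. Let $f_n$ be the Jeffreys mixture, and put

$$i_n(p)=\log(p^n/f_n)-\log\{c_nJ(\mathcal P)\}.$$

By Condition 4 and Lemma 5.2, the upper tail of $i_n(p)$ under $P^n$ decays exponentially, uniformly in $n$ and $p\in\mathcal P$.

Fix $\eta>0$. Call $p\in\mathcal P$ good if

$$P^n\{i_n(p)>t\}\le\Pr\{-\chi_d^2/2>t-\eta\}+\eta\quad\text{for all }t.\tag{5.2}$$

We first show that the volume $\beta_n$ of the points that are not good tends to zero.

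Consider any sequence of $(n,\varepsilon_n)$-normal posteriors with $\varepsilon_n\to0$, and the associated $q,\psi,\mathcal G,z$. For $y\in\mathbf R^d$, let $q_y$ be the density proportional to $q\exp(y\cdot\psi/\sqrt n)$. For a new sample put $\Delta=n^{-1/2}\sum\psi(X_i)$. Uniformly for bounded $y$,

$$\log(q_y^n/q^n)=y\cdot\Delta-|y|^2/2+o(1),$$

and $\Delta-y$ converges in law to $N(0,I_d)$ under $Q_y^n$, by Lindeberg's theorem. By (2.1), $nH^2(p,q_{z(p)})\to0$ uniformly for bounded $z(p)$. Hence $p^n-q^n_{z(p)}\to0$ in $L_1$. By (2.2) and the limit law of $z$, the image of $n^{d/2}J|_{\mathcal G\cap\mathcal P}$ converges vaguely to Lebesgue measure.

Take any sequence $p\in\mathcal G\cap\mathcal P$ with $z=z(p)$ bounded. Restrict the mixture to those $p'\in\mathcal G$ with $|z(p')|\le R$. Under $P^n$ this gives

$$J(\mathcal P)\,n^{d/2}\frac{f_n}{p^n}\ge\int_{|y|\le R}\exp\Big\{(y-z)\cdot\Delta-\frac{|y|^2-|z|^2}2\Big\}dy-o_P(1).$$

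Letting $R\to\infty$ yields $i_n(p)\le-|\Delta-z|^2/2+o_P(1)$. So these points are eventually good. The posterior probability of the good set therefore tends to one in probability. Its expectation is the prior probability of that set, so $\beta_n\to0$.

Next suppose that $p\in\mathcal P$ is within Hellinger distance $\sigma/\sqrt n$ of a good point $p_0$. Probabilities under $P^n$ and $P_0^n$ differ by at most $\sigma$, and

$$P^n\{p^n>e^\eta p_0^n\}\le\sigma^2/(1-e^{-\eta/2})^2.$$

For small $\sigma=\sigma(\eta)$, the point $p$ therefore satisfies (5.2) with $2\eta$ in place of $\eta$. With the uniform tail bound, this implies

$$D(p^n\|f_n)\le\log\{c_nJ(\mathcal P)\}-\frac d2+e(\eta),\tag{5.3}$$

where $e(\eta)\to0$ as $\eta\to0$, uniformly in $n$ and such $p$.

For each remaining $p$, the ball in $\mathcal P$ of radius $\sigma/\sqrt n$ about $p$ contains no good point. If there are such points, then $\beta_n>0$, and we modify the prior, as Xie and Barron (1997) do near the boundary of the simplex. Give weight $1-\eta$ to Jeffreys' prior, and weight $\eta$ to its normalized restriction to the points that are not good. This increases (5.3) by at most $-\log(1-\eta)$. At the remaining points, Lemma 5.2 applies with $a=c\eta/\beta_n$ and bounds the risk by

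$$\frac d2\log n+\log\beta_n+O(1).$$

This is eventually smaller than the right side of (5.3). Since $\log c_n-d/2=(d/2)\log(n/2\pi e)$, letting $n\to\infty$ and then $\eta\to0$ completes the proof. □

**6. Applications.** We first identify $J$ on smooth families. Together with (1.3), this shows that the constant in (1.6) cannot be improved for any integer $d$.

**Proposition 6.1:** *Let $\theta\mapsto\sqrt{p_\theta}$ be one to one and continuously differentiable from an open subset of $\mathbf R^d$ into $L_2(\lambda)$, with nonsingular Fisher information. Let $K$ be a compact subset. Suppose that, uniformly for $\theta\in K$,*

$$D(p_{\theta+t}\|p_\theta)=\tfrac12t^TI(\theta)t+o(|t|^2).$$

*Then $J\{p_\theta:\theta\in A\}=\int_A\sqrt{\det I(\theta)}\,d\theta$ for every Borel set $A\subset K$.*

**Proof:** Partition $A$ into small pieces and change coordinates linearly on each. We may then assume that $I(\theta)$ is arbitrarily close to the identity.

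A small Euclidean ball of radius $r$ centered in $A$ maps into a relative entropy ball of nearly the same radius. Covering $A$ efficiently by such balls gives the upper bound on $J$.

For the lower bound, suppose that $p=p_\theta$ and $p'=p_{\theta'}$ lie in $B(q,r)$, with $\theta,\theta'\in A$. By compactness and injectivity, $|\theta-\theta'|\to0$ uniformly as $r\to0$. By (4.1) and the inequality $\kappa(1+t)+\kappa(1-t)\ge t^2$,

$$r^2\ge\frac12\int(\sqrt p-\sqrt{p'})^2\,\frac{(\sqrt p+\sqrt{p'})^2}{p+p'}\,d\lambda\ge\frac{1-o(1)}4(\theta-\theta')^TI(\theta)(\theta-\theta').$$

For the last step, pass to subsequences along which $\theta$ and the direction of $\theta-\theta'$ converge. The ratio in the integral tends to $2$ where the limiting density is positive, and the $L_2$ derivative vanishes elsewhere. Fatou's lemma applies.

Thus the parameters in $B(q,r)$ form a set of diameter at most nearly $2r$. By the isodiametric inequality its Lebesgue measure is at most nearly $\omega_dr^d$. Summing over a cover gives the lower bound. □

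Our second application concerns families whose supports move. Suppose that $p$ and $p'$ satisfy (2.1), with $|z(p)|,|z(p')|\le2$ and $\varepsilon\le1/2$. Restricting (2.1) for $p'$ to the set $\{p'=0\}$ gives $nQ\{p'=0\}\le\varepsilon^2$. Then (2.1) for $p$ gives

$$nP\{p'=0\}\le4\varepsilon^2.\tag{6.1}$$

For small $\varepsilon$, the approximate normality of $z$ supplies such a pair in $\mathcal P$ with $|z(p)-z(p')|\ge1$, and hence with $nH^2(p,p')\ge1/5$. By Theorem 3, the expansion (2.4) therefore fails for every family satisfying Condition 2 in which, for some $c>0$,

$$P\{p'=0\}+P'\{p=0\}\ge cH^2(p,p')\quad\text{for all }p,p'\in\mathcal P.\tag{6.2}$$

For example, let $p_\theta$, $0\le\theta\le1$, be the density of $\theta+Y$, where $Y$ is gamma with shape $0<\alpha<2$. For $0<t\le1$,

$$ct^\alpha\le\Pr\{Y\le t\}\le H^2(p_\theta,p_{\theta+t})\le D(p_{\theta+t}\|p_\theta)=t-(\alpha-1)E\log(1+t/Y)\le Ct^\alpha.$$

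The last bound follows by scaling the integral, using $E(1/Y)=1/(\alpha-1)$ when $\alpha>1$. These inequalities give (6.2), and they give Condition 2 with $d=2/\alpha$. Consequently

$$\limsup_{n\to\infty}\Big[R_n-\frac1\alpha\log\frac n{2\pi e}\Big]>\log J(\mathcal P).$$

If $2/\alpha$ is not an integer, the limit inferior is at least $\log J(\mathcal P)+G_{2/\alpha}$.

**REFERENCES**

Berger, J. O., Bernardo, J. M. and Sun, D. (2009). The formal definition of reference priors. *Ann. Statist.* **37** 905-938.

Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *J. Statist. Plann. Inference* **166** 67-77.

Clarke, B. S. and Barron, A. R. (1990). Bayes and minimax asymptotics of entropy risk. Technical Report 90-11, Department of Statistics, Purdue University.

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37-60.

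Delaware, R. (2003). Every set of finite Hausdorff measure is a countable union of sets whose Hausdorff measure and content coincide. *Proc. Amer. Math. Soc.* **131** 2537-2542.

Ghosal, S. and Samanta, T. (1997). Expansion of Bayes risk for entropy loss and reference prior in nonregular cases. *Statist. Decisions* **15** 129-140.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451-2492.

Ibragimov, I. A. and Hasminsky, R. Z. (1973). On the information in a sample about a parameter. *Second International Symposium on Information Theory* 295-309. Akadémiai Kiadó, Budapest.

Kawabata, T. and Dembo, A. (1994). The rate-distortion dimension of sets and measures. *IEEE Trans. Inform. Theory* **40** 1564-1572.

Kowalski, O. and Preiss, D. (1987). Besicovitch-type properties of measures and submanifolds. *J. Reine Angew. Math.* **379** 115-151.

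Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* **41** 802-828.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38-53.

Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.* **113** 369-392.

Mattila, P. (1975). Hausdorff $m$ regular and rectifiable sets in $n$-space. *Trans. Amer. Math. Soc.* **205** 263-274.

Preiss, D. (1987). Geometry of measures in $\mathbf R^n$: distribution, rectifiability, and densities. *Ann. of Math.* **125** 537-643.

Shemyakin, A. (2014). Hellinger distance and non-informative priors. *Bayesian Anal.* **9** 923-938.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. and Control* **2** 101-112.

Xie, Q. and Barron, A. R. (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Inform. Theory* **43** 646-657.

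Yang, Y. and Barron, A. R. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564-1599.
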